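# Slow mixing of a Swendsen–Wang type algorithm for some two-type Widom–Rowlinson mixtures

Claude

*Autonomous unpublished manuscript*

The Swendsen–Wang algorithm for the ferromagnetic Ising model mixes in polynomial time on every graph. We show that its counterpart for the symmetric two-type Widom–Rowlinson mixture has no such guarantee. For horizontal and vertical segments in a square of side $L$, at every sufficiently large intensity $\beta$, both this algorithm and the two-component Gibbs sampler have relaxation time $\exp(\Theta(\beta L))$. For equal spheres in dimension $d\ge3$ and large $\beta$, the worst relaxation time over windows contained in a cube of side $L$ is $\exp(\Theta(L^{d-1}))$. The slow windows depend on $\beta$, but the constants do not. The same construction yields a periodic window in which three phases coexist. The lower bounds do not cover equal discs in the plane, or equal spheres in a full cube.

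*Keywords:* chessboard estimate; continuum random-cluster model; Gibbs sampling; mixing time; phase coexistence; Swendsen–Wang algorithm; Widom–Rowlinson mixture model

## 1. Introduction

The mixture model of Widom and Rowlinson (1970) describes two types of particles, with overlap forbidden between particles of different types. It is often regarded as the continuum version of the Ising model: at high intensity, one type dominates even though the two are treated symmetrically (Ruelle 1971). A sampler which updates each type given the other then has great difficulty in changing the dominant type.

As a remedy, Häggström *et al.* (1999) and Chayes and Machta (1998) proposed an algorithm which recolours whole clusters, in the manner of Swendsen and Wang (1987). Häggström *et al.* (1999, Section 5), who work in a bounded Borel window in $\mathbb R^d$, expected it to be much faster than their two-component Gibbs sampler at high intensity. They also raised the possibility of using it for exact simulation.

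Lattice results make it natural to hope for a general theorem to this effect. Guo and Jerrum (2018) proved that the Swendsen–Wang algorithm for the ferromagnetic Ising model mixes in polynomial time on all graphs and at all temperatures. The classical examples of slow mixing have more colours: $q\ge3$ on the complete graph (Gore and Jerrum 1999), $q>4$ on the planar torus (Gheissari and Lubetzky 2018), and large $q$ on the $d$-dimensional torus, where Borgs *et al.* (2012) found the order $\exp(\Theta(L^{d-1}))$ at the transition point.

In the continuum, Georgii *et al.* (2005) gave a convergence bound, exponential in the intensity times the volume, for a variant of the algorithm. Their planar simulations indicate first-order bottlenecks for five or more types, but not for two. Jeon *et al.* (2026) observed numerically that vacancies slow down lattice cluster algorithms at a tricritical point. We are not aware of an earlier superpolynomial lower bound for the two-type algorithm.

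We show here that two types suffice for exponentially slow mixing, and we determine the order of the exponent. Section 2 defines the algorithms and gives upper bounds. Section 3 contains two tools for finding bottlenecks. In Section 4 the particles are horizontal and vertical segments in a square. At every large intensity, cluster moves then improve the logarithm of the relaxation time by at most a constant factor.

Section 5 treats the original model of equal spheres, for $d\ge3$. For each large intensity we construct windows which attain the upper bound of Section 2, up to the constant in the exponent. In particular, the Guo–Jerrum theorem does not extend to this model. Section 6 identifies the phase coexistence behind this example and states what remains open. Sections 4 and 5 can be read independently.

## 2. The algorithms and upper bounds

Let $A$ be a space with a finite diffuse measure $|\cdot|$ and a symmetric relation $\sim$. We consider two cases.

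* *Spheres.* $A\subset\mathbb R^d$ is a bounded Borel set of positive volume, and $u\sim v$ means $\|u-v\|\le1$. Other interaction ranges reduce to this by scaling.
* *Segments.* $A=[0,L]^2\times\{\mathrm h,\mathrm v\}$, with $L$ a positive integer and Lebesgue measure on each copy of the square. An element specifies the centre and orientation of a horizontal or vertical segment of length 2. Segments are related if they intersect.

Relations given by the overlap of path-connected sets are mentioned in Häggström *et al.* (1999, Section 2). Parallel segments almost surely do not meet, and we treat them as unrelated.

For a configuration $\mathbf x$, let $U_{\mathbf x}$ be the set of $u\in A$ related to some point of $\mathbf x$. Let $c(\mathbf x)$ be the number of clusters, that is, connected components of $\mathbf x$ under $\sim$.

The symmetric mixture $(X,Y)$ is a pair of independent Poisson($\beta$) processes on $A$, conditioned on $Y\cap U_X=\emptyset$. Put $Z=X\cup Y$. With respect to the Poisson($\beta$) law, $X$ and $Z$ have densities proportional to $e^{-\beta|U_{\mathbf x}|}$ and $2^{c(\mathbf z)}$, respectively. Given $X$, the process $Y$ is Poisson($\beta$) on $A\setminus U_X$, and vice versa. Given $Z$, the types of the clusters are independent and uniform.

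The two-component Gibbs sampler alternately resamples $Y$ given $X$ and $X$ given $Y$. One iteration of the Swendsen–Wang type algorithm has two steps:

1. Resample $(X,Y)$ given $Z$, by tossing a fair coin for each cluster.
2. Resample $Y$ given $X$.

We regard the two algorithms as reversible Markov chains for $X$ and for $Z$, respectively. Their relaxation times, or inverse spectral gaps, are

$$
\tau_{\rm G}=\sup_f\frac{\operatorname{Var}f(X)}{E\operatorname{Var}(f(X)\mid Y)},\qquad
\tau_{\rm SW}=\sup_f\frac{\operatorname{Var}f(Z)}{E\operatorname{Var}(f(Z)\mid X)}. \tag{2.1}
$$

Let $t_{\rm SW}$ be the least number of iterations after which, from every initial state, the law of $Z$ is within $1/4$ of equilibrium in total variation. Throughout, $C$ denotes a constant depending only on the dimension, which may change between occurrences.

**Theorem 1.** *For both models, $\tau_{\rm SW}\le4\tau_{\rm G}$. Moreover:*

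(a) *For spheres with $d\ge2$, $L\ge1$ and $A\subseteq[0,L]^d$, we have $\tau_{\rm SW}\le\exp(CL^{d-1})$ for every $\beta>0$.*

(b) *For segments with $\beta\ge1$, we have $\tau_{\rm G}\le\exp(C\beta L)$.*

Note that (a) is uniform in $\beta$. Comparisons and surface-order upper bounds for lattice Potts models appear in Ullrich (2013) and Borgs *et al.* (2012). Our proof uses the following version of the path argument of Jerrum and Sinclair (1989).

Given a partition $Q_1,\dots,Q_n$ of $A$, write $\mathbf z_{\le i}$ for the part of $\mathbf z$ in the first $i$ cells and $\mathbf z_{>i}$ for the rest.

**Lemma 1.** *Let $\Xi$ have density proportional to $w>0$ with respect to the Poisson($\beta$) law. Suppose that*

$$
e^{-\Delta}\le \frac{w(\mathbf z)}{w(\mathbf z_{\le i})\,w(\mathbf z_{>i})}\le e^{\Delta}
$$

*for all $\mathbf z$ and $i$, and that changes within one cell alter $w$ by a factor of at most $e^\Delta$. Let $\Xi^{(i)}$ be obtained by replacing $\Xi\cap Q_i$ with an independent Poisson($\beta$) process on $Q_i$. Then*

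$$
\operatorname{Var}f(\Xi)\le\frac n2\,e^{5\Delta}\sum_{i=1}^nE\big(f(\Xi)-f(\Xi^{(i)})\big)^2 .
$$

*Proof.* Let $\Xi'$ be an independent copy of $\Xi$. Put $\Xi_i=\Xi'_{\le i}\cup\Xi_{>i}$ and $\tilde\Xi_i=\Xi_{\le i}\cup\Xi'_{>i}$. By the Cauchy–Schwarz inequality,

$$
2\operatorname{Var}f(\Xi)\le n\sum_iE\big(f(\Xi_{i-1})-f(\Xi_i)\big)^2 .
$$

Exchanging cells preserves the law of two independent Poisson processes. Hence $(\Xi_{i-1},\tilde\Xi_{i-1})$ has density at most $e^{4\Delta}$ with respect to the law of $(\Xi,\Xi')$. Now $\Xi_i$ arises from $\Xi_{i-1}$ by copying cell $Q_i$ from $\tilde\Xi_{i-1}$. Since $\Xi'\cap Q_i$ has density at most $e^\Delta$ with respect to the Poisson law, the result follows. □

*Proof of Theorem 1.* Let $\rho$ be the maximal correlation of $X$ and $Y$, so that $\tau_{\rm G}=1/(1-\rho^2)$; compare Liu *et al.* (1994). For a centred function $f$ of $Z$, put $g=E(f\mid X)$ and $g'=E(f\mid Y)$. By symmetry these have the same $L^2$ norm, so

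$$
2\|g\|^2=\langle f,g+g'\rangle\le\|f\|\,\|g\|\sqrt{2+2\rho}.
$$

Thus $E\operatorname{Var}(f\mid X)\ge\frac12(1-\rho)\|f\|^2\ge\frac14(1-\rho^2)\|f\|^2$, which gives the comparison.

For (a), partition $A$ by a grid of cubes of side $1/\sqrt d$, in lexicographic order, and take $w(\mathbf z)=2^{c(\mathbf z)}$. Each cell meets at most one cluster. Let $\kappa=\kappa(d)$ bound the number of cells within distance 1 of a given cell.

The difference $c(\mathbf z_{\le i})+c(\mathbf z_{>i})-c(\mathbf z)$ is non-negative. It is at most the number of cells among the first $i$ which lie within distance 1 of a later cell, and this is at most $CL^{d-1}$. Changing one cell alters $c$ by at most $2\kappa$. So Lemma 1 applies to $Z$ with $\Delta=CL^{d-1}$.

Let $F_i$ be the event that $X$ has no point within distance 1 of $Q_i$. Then $P(F_i\mid Z)\ge2^{-\kappa}$. On $F_i$, given $X$ and $Y\setminus Q_i$, the process $Z\cap Q_i$ is Poisson($\beta$). Therefore

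$$
\begin{aligned}
E\operatorname{Var}(f(Z)\mid X)&\ge\tfrac12E\big[\mathbf 1_{F_i}\big(f(Z)-f(Z^{(i)})\big)^2\big]\\
&\ge2^{-\kappa-1}E\big(f(Z)-f(Z^{(i)})\big)^2 .
\end{aligned} \tag{2.2}
$$

It follows that $\tau_{\rm SW}\le n^22^\kappa e^{5\Delta}$ with $n\le CL^d$, which proves (a).

For (b), use unit squares, each with both orientations, ordered row by row. Take $w(\mathbf x)=e^{-\beta|U_{\mathbf x}|}$. We have $|U_{\mathbf x_{\le i}}\cap U_{\mathbf x_{>i}}|\le6L$, and changing one cell alters $|U_{\mathbf x}|$ by at most 18. So Lemma 1 applies to $X$ with $\Delta=18\beta L$.

Let $F_i$ now be the event that $Y$ has no centre within sup-distance 1 of the $i$th square. Then $P(F_i\mid X)\ge e^{-18\beta}$, and the argument for (2.2) gives $\tau_{\rm G}\le L^4e^{18\beta+5\Delta}$. □

## 3. Bottlenecks

Step 1 of the algorithm preserves $Z$, and step 2 preserves $X$. Any feature which can be read off from each of them separately is therefore hard to change.

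**Lemma 2.** *Let $S$ be an event determined by $Z$, and $T$ an event determined by $X$. If $1/5\le P(S)\le4/5$ and $P(S\triangle T)\le\delta$, then*

$$
\min(\tau_{\rm SW},t_{\rm SW})\ge\frac1{40\delta}.
$$

*Proof.* We have $\operatorname{Var}\mathbf 1_S\ge4/25$ and $E\operatorname{Var}(\mathbf 1_S\mid X)\le E(\mathbf 1_S-\mathbf 1_T)^2\le\delta$. By (2.1), this gives the bound on $\tau_{\rm SW}$.

In equilibrium, one iteration changes $\mathbf 1_S$ with probability at most $2\delta$. Let $S'$ be the less probable of $S$ and its complement, and start from equilibrium conditioned on $S'$. After $t$ iterations, $S'$ has probability at least $1-10\delta t$. The distance from equilibrium is then at least $1/2-10\delta t$, which exceeds $1/4$ for $t<1/(40\delta)$. □

The proof also shows that, under any coupling, chains started from equilibrium conditioned on $S$ and on its complement meet within $t$ iterations with probability at most $20\delta t$. Our lower bounds therefore apply to coupling from the past as well. By symmetry, adding Gibbs updates of $X$ or exchanges of the two types does not remove the bottleneck.

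To bound $\delta$ we use a surface-order estimate of the kind proved for independent percolation by Deuschel and Pisztora (1996). Let $\Lambda=\{1,\dots,\ell\}^d$, $V=\ell^d$ and $\alpha=d/(d-1)$. For finite sets, $|\cdot|$ denotes cardinality. Connectedness refers to nearest neighbours, and $*$-connectedness to steps of sup-norm 1. For $U\subset\Lambda$, let $\partial U$ be the set of sites of $U$ adjacent to $\Lambda\setminus U$. We need two known facts.

* If $U$ and $\Lambda\setminus U$ are connected, then $\partial U$ is $*$-connected (Deuschel and Pisztora 1996, Lemma 2.1; Timár 2013).
* For every $U$, we have $\min(|U|,V-|U|)\le C|\partial U|^\alpha$. This follows from the edge-isoperimetric inequality in the grid (Bollobás and Leader 1991).

**Lemma 3.** *For each $d\ge2$ there are $\varepsilon_0\in(0,1)$ and $a_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, and let $B\subseteq\Lambda$ be a random set with $P(Q\subseteq B)\le\varepsilon^{|Q|}$ for all $Q\subseteq\Lambda$. Then, except with probability at most $\varepsilon^{a_0\ell^{d-1}}$, some connected component of $\Lambda\setminus B$ has more than $3V/4$ sites.*

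*Proof.* Suppose there is no such component. Let $k_1\ge k_2\ge\cdots$ be the sizes of the $*$-components of $B$. We first show that

$$
\sum_ik_i^\alpha\ge a_1V \tag{3.1}
$$

for some $a_1=a_1(d)\in(0,1)$. If $G$ is a component of $\Lambda\setminus B$ and $U$ is a component of $\Lambda\setminus G$, then $\Lambda\setminus U$ is connected. So $\partial U$ lies in a single $*$-component of $B$.

Suppose that, for some $G$, all these sets $U$ have at most $V/2$ sites. They are disjoint, and hence

$$
V/4\le\sum_U|U|\le C\sum_U|\partial U|^\alpha\le C\sum_ik_i^\alpha .
$$

Otherwise, for every $G$, the set $\Lambda\setminus G$ has a component $U_G$ with more than $V/2$ sites. Then $|G|\le V-|U_G|\le C|\partial U_G|^\alpha$. A site lies in at most $2d$ of the sets $\partial U_G$, so $V=|B|+\sum_G|G|\le C\sum_ik_i^\alpha$. This proves (3.1).

Put $b=a_1/10$. Since $1<\alpha\le2$,

$$
\sum_{i\le V}\big(b\log(eV/i)\big)^\alpha\le bV\int_0^1\log^2(e/t)\,dt=a_1V/2 .
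$$

Hence there is a largest index $r$ with $k_r\ge b\log(eV/r)$, and $s=k_1+\dots+k_r$ satisfies $s^\alpha\ge a_1V/2$. Also $s\ge rk_r$, so that $\binom Vr\le(eV/r)^r\le e^{s/b}$.

We count the possible unions of these $r$ components for a given $s$. There are at most $2^s$ choices for $r$ and the sizes, and at most $e^{s/b}$ choices for a set of roots, one in each component. A given site lies in at most $(e3^d)^k$ $*$-connected sets of size $k$. So there are at most $K^s$ unions, where $K=2e^{1+1/b}3^d$.

Take $\varepsilon_0=(2K)^{-2}$ and $s_0=\lceil(a_1/2)^{1/\alpha}\ell^{d-1}\rceil$. The probability in question is at most $\sum_{s\ge s_0}(K\varepsilon)^s\le\varepsilon^{s_0/2}$. □

## 4. Segments in a square

Our first example is planar and spatially homogeneous, and needs no tuning of parameters.

**Theorem 2.** *There are positive constants $\beta_0$, $a$ and $C$ such that, for the segment model with any $\beta\ge\beta_0$ and any integer $L\ge1$,*

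$$
e^{a\beta L}\le\tau_{\rm SW}\le4\tau_{\rm G}\le e^{C\beta L}
\qquad\text{and}\qquad t_{\rm SW}\ge e^{a\beta L}.
$$

The reason is that this mixture consists of two independent mixtures, and recolouring a cluster only exchanges particles between them. Step 1 thus becomes a two-replica cluster move, of the kind used for Ising models by Redner *et al.* (1998). It cannot help when both replicas are in the same phase.

*Proof.* The upper bounds come from Theorem 1. Split $X$ and $Y$ by orientation. A horizontal and a vertical segment meet exactly when their centres are within sup-distance 1. Consequently $(X_{\rm h},Y_{\rm v})$ and $(Y_{\rm h},X_{\rm v})$ are independent, and each is a symmetric mixture on $[0,L]^2$ for the relation $\|u-v\|_\infty\le1$. Call them the replicas.

Consider one replica. We bound its void probabilities as in Chayes *et al.* (1995). Its set of centres has density proportional to $2^{c(\mathbf z)}$, with clusters defined by the sup-norm. The neighbourhood of a point is a union of four unit squares, each meeting at most one cluster. Adding a point therefore lowers $c$ by at most 3. For $D\subseteq[0,L]^2$, and $N_D$ Poisson with mean $\beta|D|$, it follows that

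$$
P(\text{no centre in }D)\le \frac{e^{-\beta|D|}}{E\,8^{-N_D}}=e^{-\beta|D|/8}.
$$

Divide the square into cells of side $1/2$. For large $\beta$, Lemma 3 applies to the set of empty cells, with $\ell=2L$ and $\varepsilon=e^{-\beta/32}$.

Within a replica, centres in the same cell or in adjacent cells have the same orientation. So, except with probability at most $\delta=e^{-a_0\beta L/16}$, one orientation occupies more than $3/4$ of the cells, and the other fewer than $1/4$. We then call the replica horizontal or vertical. These two outcomes are equally likely.

Define

$$
\begin{aligned}
S&=\{X_{\rm h}\cup Y_{\rm h}\text{ occupies more than half of the cells}\},\\
T&=\{X_{\rm h}\text{ occupies more than half of the cells, or }X_{\rm v}\text{ fewer than half}\}.
\end{aligned}
$$

These events are determined by $Z$ and by $X$, respectively. Suppose that each replica is horizontal or vertical. If at least one is horizontal, then both $S$ and $T$ occur. If both are vertical, then neither occurs. Hence

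$$
P(S\triangle T)\le2\delta,\qquad \tfrac14(1-\delta)^2\le1-P(S)\le\tfrac14+2\delta .
$$

When $\delta\le1/10$, Lemma 2 gives the lower bound $1/(80\delta)$. The theorem follows with $a=a_0/32$ and $\beta_0$ sufficiently large. □

## 5. Spheres in three or more dimensions

For spheres, Theorem 1(a) rules out growth of the exponent with $\beta$. We now show that its dependence on $L$ is optimal.

**Theorem 3.** *For each $d\ge3$ there are positive constants $\beta_0$, $L_0$ and $a$ with the following property. For all $\beta\ge\beta_0$ and $L\ge L_0$ there is a connected open window $A\subseteq[0,L]^d$, depending on $\beta$ and $L$, in which the sphere model satisfies*

$$
\min(\tau_{\rm SW},t_{\rm SW})\ge\exp(aL^{d-1}).
$$

*In particular, for such $\beta$ and $L$,*

$$
aL^{d-1}\le\sup_{A\subseteq[0,L]^d}\log\tau_{\rm SW}\le CL^{d-1}.
$$

The construction rests on the fact that a particle, unlike an Ising bond, can join more than two clusters. A small cavity next to six clusters rewards the event that all six have the same type. Many such cavities together produce a discontinuous transition.

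We first build a model on a graph, and then realize the graph in $\mathbb R^d$. Specially designed graphs were used for the Widom–Rowlinson model by Brightwell *et al.* (1999), and Potts interactions rewarding the agreement of several spins occur in Goldberg and Jerrum (2012). Our analysis follows the reflection positivity approach of Kotecký and Shlosman (1982).

On a finite graph with activities $\lambda_v>0$, the *discrete mixture* has spins $\sigma_v\in\{-1,0,1\}$. A configuration is admissible if no edge joins spins $1$ and $-1$, and it then has weight $\prod_v\lambda_v^{|\sigma_v|}$. A vertex is occupied if its spin is non-zero.

Define a graph $H$ as follows. It has $N=2dn$ *terminals*, divided into $2d$ *faces* of size $n$. The faces are labelled $(i,0)$ and $(i,1)$, for $1\le i\le d$. There is one *hub* for each of the $N^6$ sequences of six terminals, with repetitions allowed. From each terminal runs a path, which has one further vertex for each occurrence of that terminal in a sequence. This vertex is joined to the corresponding hub.

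A *block* is a copy of $H$ in which every edge is subdivided into $k$ edges. All vertices other than hubs are called *wire vertices*. They form $N$ trees, each containing one terminal. Give wire vertices activity $\lambda\ge1$, and hubs activity $J/N^5$, where $1/4\le J\le1$.

For even $\ell\ge4$, take one block for each $b\in(\mathbb Z/\ell\mathbb Z)^d$, and put $V=\ell^d$. For every $b$ and $i$, identify the faces labelled $(i,b_i\bmod2)$ in blocks $b$ and $b+e_i$, terminal by terminal. The resulting graph $G_\ell$ has maximum degree 6. Each reflection $b_i\mapsto2j+1-b_i$ induces an automorphism of $G_\ell$. It exchanges two halves of the graph and fixes the terminals which they share.

Suppose that all wire vertices of a block are occupied. Let $s_1,\dots,s_{2d}$ be the mean spins on its faces, and $\nu$ its number of occupied hubs. Call the block

* *disordered* if all $|s_j|<1/4$ and $\nu<JN/8$;
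* *positive* if all $s_j>1/2$ and $\nu>JN/8$;
* *negative* if all $s_j<-1/2$ and $\nu>JN/8$.

Blocks of these three kinds are *good*. All others, including those with a vacant wire vertex, are *bad*. Adjacent good blocks share a face, so they are of the same kind.

The relevant mean-field function is $\Phi_J(s)=J\psi(s)+\eta(s)/2$ on $[-1,1]$. Here $\eta(s)$ is the entropy of a $\pm1$ variable with mean $s$, and

$$
\psi(s)=\Big(\frac{1+s}2\Big)^6+\Big(\frac{1-s}2\Big)^6=\frac{1+p(s)}{32},\qquad p(s)=15s^2+15s^4+s^6 .
$$

**Lemma 4.** *Every maximizer of $\Phi_J$ is either $0$ or has absolute value greater than $2/3$. For $J=1/4$ the only maximizer is $0$, and for $J=1$ the point $0$ is not a maximizer.*

*Proof.* Put $I=\log2-\eta$, so that $I(s)\ge s^2/2$ and $I(1)=\log2$. For $s\ne0$,

$$
\Phi_J(s)-\Phi_J(0)=p(s)\big(J/32-r(s)\big),\qquad r(s)=\frac{I(s)}{2p(s)} .
$$

If $0<|s|\le2/3$, then $p(s)<22s^2$, and so

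$$
r(s)>\frac1{88}>\frac{\log2}{62}=r(1).
$$

If such an $s$ were a maximizer, we would have $J/32\ge r(s)$. Since $p(1)>p(s)$, this gives $\Phi_J(1)>\Phi_J(s)$, a contradiction.

For all $s\neq0$ we have $p(s)\le31s^2$, so $r(s)\ge1/124>1/128$. This settles $J=1/4$. The inequality $r(1)<1/32$ settles $J=1$. □

**Lemma 5.** *For every $\varepsilon>0$ there is an $n$ such that, for every $k$, some $\lambda$ has the following property. For all even $\ell\ge4$, all $J\in[1/4,1]$ and all sets $Q$ of blocks,*

$$
P(\text{all blocks in }Q\text{ are bad})\le\varepsilon^{|Q|}. \tag{5.1}
$$

*At $J=1/4$ this remains true if positive and negative blocks are counted as bad. At $J=1$ it remains true if disordered blocks are counted as bad.*

*Proof.* We begin with the case where $Q$ contains all blocks. Divide every weight by $\lambda$ raised to the number of wire vertices. The weight is then a product over blocks. Within a block, an occupied hub contributes $J/N^5$, a vacant terminal $\lambda^{-1/2}$, and any other vacant wire vertex $\lambda^{-1}$. Let $M\ge1$ be the total weight, and put $\phi(J)=\max\Phi_J$.

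Fix non-zero terminal spins on a block, with overall mean $\bar s$, and require all its wire vertices to be occupied. Each tree then has the spin of its terminal. Exactly $N^6\psi(\bar s)$ hubs have six agreeing neighbours and so may be occupied. These block configurations have total weight

$$
(1+J/N^5)^{N^6\psi(\bar s)}\in\big[e^{NJ\psi(\bar s)-1},\,e^{NJ\psi(\bar s)}\big]. \tag{5.2}
$$

Under the normalized weights, $\nu$ is binomial with mean $NJ\psi(\bar s)/(1+J/N^5)$.

To bound $M$ from below, give each of the $dV$ faces exactly $j$ positive spins, where $s=2j/n-1$ is as close as possible to a maximizer of $\Phi_J$. Since $\binom nj\ge e^{n\eta(s)}/(n+1)$, (5.2) yields

$$
M^{1/V}\ge e^{N\phi(J)-o(N)}. \tag{5.3}
$$

The error term, as $n\to\infty$, is uniform in $J$, $k$, $\lambda$ and $\ell$.

For $\xi\in\{-1,0,1\}^N$, let $W(\xi)$ be the total weight of bad block configurations with terminal spins $\xi$. Colour the blocks as a chessboard. Every terminal belongs to exactly one block of each colour. Applying the Cauchy–Schwarz inequality to the products over the two colours gives

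$$
P(\text{all blocks are bad})\le\|W\|^V/M,\qquad\text{where }\|W\|^2=\sum_\xi W(\xi)^2 . \tag{5.4}
$$

Write $W=W'+W''$, where $W''$ collects the configurations with a vacant wire vertex. Then $\|W''\|\le C_{n,k}\lambda^{-1/2}$ for a constant $C_{n,k}$ not depending on $J$ or $\lambda$.

For a vector $\mathbf s$ of face means, let $\theta(\mathbf s)$ be the probability that the block is bad under the binomial law above. A face has at most $e^{n\eta(s_j)}$ spin assignments with mean $s_j$. Hence

$$
\|W'\|^2\le\sum_{\mathbf s}\big(e^{N\Psi_J(\mathbf s)}\theta(\mathbf s)\big)^2,\qquad
\Psi_J(\mathbf s)=J\psi(\bar s)+\frac1{4d}\sum_{j=1}^{2d}\eta(s_j),
$$

where the first sum has $(n+1)^{2d}$ terms. By strict concavity of $\eta$, we have $\Psi_J(\mathbf s)\le\Phi_J(\bar s)$, with equality only if all $s_j$ are equal.

Let $O\subset[-1,1]^{2d}$ be the relatively open set on which all $|s_j|<1/4$, or all $s_j>1/2$, or all $s_j<-1/2$. By Lemma 4 and compactness, $\phi(J)-\Psi_J(\mathbf s)$ is bounded away from zero for $\mathbf s\notin O$ and $J\in[1/4,1]$.

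On the first part of $O$ we have $\psi(\bar s)<1/16$, so the mean of $\nu$ is below $JN/16$. On the other two parts $\psi(\bar s)>1/6$, so the mean exceeds $JN/7$. In either case, Chernoff's bound makes $\theta(\mathbf s)$ exponentially small in $N$, uniformly in $J$ and $\mathbf s\in O$.

Thus $\|W'\|\le(n+1)^de^{N(\phi(J)-a_2)}$ for some $a_2=a_2(d)>0$. By (5.3) and (5.4),

$$
P(\text{all blocks are bad})^{1/V}\le e^{-a_2N+o(N)}+C_{n,k}\lambda^{-1/2}.
$$

Choose $n$ to make the first term at most $\varepsilon/2$. Given $k$, choose $\lambda$ to do the same for the second. For the two variants at $J=1/4$ and $J=1$, remove from $O$ the parts now counted as bad. By Lemma 4 these contain no maximizer, so the same estimate holds.

It remains to pass to general $Q$. This is the chessboard argument of Fröhlich *et al.* (1978), which we recall. Let $F(Q)$ be the left-hand side of (5.1) divided by $\varepsilon^{|Q|}$.

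Fix a reflection. Let $Q^+$ and $Q^-$ be obtained by keeping one or the other half of $Q$ and adding its mirror image. Given the spins at the shared terminals, the two halves of $G_\ell$ are independent and are mirror images in law. Also $|Q^+|+|Q^-|=2|Q|$. The Cauchy–Schwarz inequality therefore gives $F(Q)^2\le F(Q^+)F(Q^-)$.

So if $Q$ maximizes $F$, then so do $Q^+$ and $Q^-$. If $Q$ contains a rectangular box of blocks, reflecting at a face of that box increases its side length from $m$ to $\min(2m,\ell)$. Starting from any non-empty maximizer, repeated reflections thus show that the set of all blocks is a maximizer. Since $F\le1$ for this set and for the empty set, $F\le1$ everywhere. □

The next lemma is the only place where $d\ge3$ is needed. All edges are subdivided equally, so that the reflection symmetries of the graph are preserved.

**Lemma 6.** *Given $d\ge3$ and $K$, there are $k$ and $D$ with the following property. Let $G$ be a simple graph with degrees between 1 and 6. Let $g$ be an at most $K$-to-one map from its vertices to $\mathbb Z^d$, with $\|g(u)-g(v)\|_\infty\le1$ for adjacent $u,v$. Subdivide each edge into $k$ edges. Then the vertices can be placed in $\mathbb R^d$ so that adjacent vertices are at distance at most $0.8$, and all other pairs at distance at least $1.12$.*

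*If $g$ takes values in $\{0,\dots,\ell\}^d$ with $\ell\ge1$, the points lie in a cube of side $D\ell$. If $\mathbb Z^d$ acts on $G$ and $g$ commutes with translations, the placement can be chosen periodic.*

*Proof.* Fix $K$ sites in the unit cube and repeat them periodically. From each site draw six short straight stubs in the directions $\pm e_1,\pm e_2,\pm e_3$, with the stubs of different sites disjoint.

Consider all pairs of stubs belonging to different sites in the same or touching unit cubes. Up to translation there are finitely many. For each pair, choose a smooth simple arc joining the two sites, which starts and ends along these stubs. Make the choices periodically. Since $d\ge3$, general position allows us to arrange that arcs with no common stub meet only at common endpoints. By inserting detours inside small balls, we may also give all arcs the same length.

Divide every arc into $k$ pieces of equal length $t$. Consecutive division points are within distance $t$. If $k$ is large, all other pairs on one arc are at least $1.4t$ apart, because the arc is smooth and simple.

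The same lower bound holds for the non-consecutive division points of two arcs without a common stub. Away from common endpoints, such arcs are a fixed positive distance apart. Near a common endpoint they are straight and meet at an angle of at least $\pi/2$, which gives distance at least $\sqrt2\,t$. By periodicity, one value of $k$ serves for all arcs.

Assign the vertices $v$ of $G$ to distinct sites in the cubes $g(v)$, and assign distinct stubs to the edges at each vertex. In the periodic case, do this periodically. Use the corresponding arcs and scale by $0.8/t$. □

*Proof of Theorem 3.* Take $\varepsilon=\varepsilon_0$ from Lemma 3, and $n$ from Lemma 5. Let $K$ be $2^d$ times the number of vertices of $H$. Take $k$ and $D$ from Lemma 6, and then $\lambda$ from Lemma 5. All these constants depend only on $d$.

Put $\delta=\varepsilon_0^{a_0\ell^{d-1}}$, and let $\ell$ be large. Regard the torus of blocks as a box by ignoring the adjacencies which wrap around. By Lemmas 3 and 5, except with probability at most $\delta$, more than $3/4$ of the blocks are good and of one kind. Define

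$$
\begin{aligned}
S&=\{\text{more than half of the blocks have }\nu<JN/8\},\\
T&=\{\text{in more than half of the blocks, the fraction of}\\
&\qquad\text{terminals with spin }1\text{ lies in }(3/8,5/8)\}.
\end{aligned}
$$

If the prevailing kind is disordered, both events occur. If it is positive or negative, neither does. Hence $P(S\triangle T)\le\delta$ for every $J\in[1/4,1]$.

By the last part of Lemma 5, together with Lemma 3, we have $P(T)\ge1-\delta$ at $J=1/4$ and $P(T)\le\delta$ at $J=1$. The event $T$ does not depend on $J$, so its probability is continuous in $J$. Choose $J=J_\ell$ with $P(T)=1/2$.

Next we fold the torus into a box. Before subdividing, assign each vertex $v$ to a block $b$ containing it. Let the $i$th coordinate of $g(v)$ be the cyclic distance from $b_i$ to $0$. This map satisfies the hypotheses of Lemma 6, which places the vertices of $G_\ell$ in a cube of side $D\ell$.

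Around each vertex $v$ put an open ball $B_v$ whose volume satisfies

$$
e^{\beta|B_v|}-1=\lambda_v. \tag{5.5}
$$

All activities are at most $\lambda$. So for $\beta\ge\beta_0(d)$, all radii are at most $0.05$. Two points in the union of these balls are then related exactly when their balls are equal or correspond to adjacent vertices.

Consider the sphere model in this union. Put $\sigma_v=1$ if $X$ meets $B_v$, $\sigma_v=-1$ if $Y$ does, and $\sigma_v=0$ otherwise. By (5.5), $\sigma$ is the discrete mixture on $G_\ell$. The event $S$ is determined by $Z$, and $T$ by $X$.

Finally, connect the balls by thin open tubes to form $A$. Each type is stochastically dominated by a Poisson($\beta$) process. So if the tubes are thin enough, the added region is empty with probability at least $1-\delta$. Conditionally on this, the law in the balls is unchanged. In $A$ we therefore have

$$
P(S\triangle T)\le2\delta,\qquad |P(S)-1/2|\le2\delta .
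$$

Let $\ell$ be the largest even integer with $D\ell+1\le L$, and apply Lemma 2. The upper bound in the theorem is Theorem 1(a). □

## 6. Phase coexistence in a periodic window

For the Ising model on $\mathbb Z^d$, every translation-invariant Gibbs measure is a mixture of two phases (Bodineau 2006). The bottleneck in Section 5 comes from a third phase, which no recolouring of clusters can turn into the other two.

**Theorem 4.** *Let $d\ge3$ and $\beta\ge\beta_0(d)$. There is a periodic open subset of $\mathbb R^d$, depending on $\beta$, in which the symmetric sphere mixture has at least three mutually singular periodic Gibbs measures.*

*Proof.* Let $G_\infty$ be constructed like $G_\ell$, with blocks indexed by $\mathbb Z^d$. Pass to a subsequence along which $J_\ell$ converges, the discrete mixtures converge locally, and the classification of the finitely many block configurations does not change. The limit is a Gibbs measure on $G_\infty$. It is invariant under $2\mathbb Z^d$ and under exchange of types, and it satisfies (5.1).

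By Lemma 3 and the Borel–Cantelli lemma, almost surely one kind occupies more than $3/4$ of the blocks in $[-j,j]^d$ for all large $j$. The volume ratio of successive boxes tends to 1, so this kind is eventually constant. Thus exactly one kind has lower density at least $3/4$. This defines three disjoint translation-invariant tail events.

In $G_\ell$ the reflections act transitively on the blocks, and $P(T)=1/2$. So each block is disordered with probability at least $\frac34(\frac12-\delta)$, and is positive or negative with at least the same probability. In the limit both probabilities are at least $3/8$.

Since $3/8>1/4$, the disordered kind must prevail with positive probability, and so must one of the other two. By symmetry, all three tail events have positive probability. Conditioning on a tail event preserves the Gibbs property (Georgii 1988, Theorem 7.7). We obtain three mutually singular periodic Gibbs measures on $G_\infty$.

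Now apply the periodic case of Lemma 6. Assign terminals to blocks periodically, and put $g(v)=(\lfloor b_i/2\rfloor)_{i\le d}$ for $v$ in block $b$, so that $K$ and $k$ are as before. Choose balls according to (5.5). Fill each occupied ball independently with a Poisson($\beta$) process of the appropriate type, conditioned to be non-empty. This turns each of the three measures into a Gibbs measure for the sphere mixture in the union of the balls. □

Our examples show that the advantage expected by Häggström *et al.* (1999) cannot follow from the symmetry between the two types alone. They do not contradict that expectation for equal discs in a square, the case used there as an illustration. Any proof of polynomial mixing must use the shape of the particles and, for $d\ge3$, the shape of the window.

For equal discs in arbitrary planar windows, Theorem 1(a) gives $\tau_{\rm SW}\le e^{CL}$ uniformly in $\beta$. We have no superpolynomial lower bound in that case, because the wires of Section 5 would have to cross. Whether the worst planar window has polynomial relaxation time is left open.
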